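# A Short Proof of van Erven's Theorem on Mixability and Exp-concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster who combines the advice of finitely many experts can stay within a constant of the best one if the loss is *mixable*. *Exp-concavity* asks for more, namely that the combination can be taken to be the weighted mean. Van Erven showed that the difference is only a matter of parameterization, provided that all predictions are admissible and a certain boundary condition holds.

I give a proof of his theorem that reads both properties off a single equation. It uses the coordinates that Kamalaruban, Williamson and Zhang introduced for strictly proper losses with finitely many outcomes, but it needs neither restriction. I also treat the squared loss on $[-1,+1]$ by a direct calculation, and show by an example with three outcomes that the boundary condition cannot be deleted from the theorem.

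## 1 Mixability and Exp-concavity

Let $\ell(y,a)\in[0,\infty]$ be the loss of prediction $a\in\mathcal A$ on outcome $y\in\mathcal Y$. The nonempty sets $\mathcal Y$ and $\mathcal A$ are arbitrary, and $\ell$ is measurable in $a$. Fix $\eta>0$ and attach to each prediction the function

$$u_a(y)=e^{-\eta\ell(y,a)}\in[0,1].$$

Sums, integrals and inequalities of functions on $\mathcal Y$ are meant pointwise, and numbers are identified with constant functions.

**Mixability** The loss is *$\eta$-mixable* [1] if every probability distribution $\pi$ on $\mathcal A$ admits a prediction $b$ with

$$u_b\ \ge\ \int u_a\,\pi(\mathrm da).\tag{1}$$

**Exp-concavity** A *parameterization* is a map from a convex set $\Theta$ onto $\mathcal A$. The loss is *$\eta$-exp-concave* in this parameterization if, for every distribution on $\Theta$, inequality (1) holds with $\pi$ the induced distribution on $\mathcal A$ and $b$ the prediction labelled by the mean parameter. When the map is one-to-one, I use it to identify distributions on $\Theta$ with distributions on $\mathcal A$.

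## 2 Relations

The result to be proved is the following.

**Theorem 1** (van Erven [2]). *Let $\eta>0$, and let $\ell\colon\mathcal Y\times\mathcal A\to[0,\infty]$ satisfy Conditions 1 and 2. Then $\ell$ is $\eta$-mixable if and only if it has a parameterization in which it is $\eta$-exp-concave.*

The conditions, which are spelled out in the next section, are:

1. Every prediction is admissible.
2. Every point of the north-east boundary of the set of mixtures $\mathcal B_\eta$ equals $u_b$ for some $b\in\mathcal A$.

Van Erven's proof takes the mixtures themselves as parameters. It pushes each one up to the boundary, argues by contradiction that every prediction is reached, and then proves Jensen's inequality for the length of the push.

The closest later work I know is by Kamalaruban, Williamson and Zhang [4, Proposition 1], who derive a closed form from the same construction. For a strictly proper loss on $n$ outcomes that satisfies Condition 2, they show that the differences $u_a(y)-u_a(n)$ form an invertible link, that its range is convex, and that it makes the loss $\eta$-exp-concave.

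The coordinates I use are theirs. My point is that in these coordinates Condition 2 already *says* that the mean satisfies (1), so neither convexity nor concavity needs an argument of its own. (This comparison rests on the main text of [4]. I have not examined the proof in its appendix.)

## 3 The Technical Conditions

**Admissibility** A prediction $a$ is *admissible* if no $b\ne a$ has $\ell(y,b)\le\ell(y,a)$ for all $y$. So Condition 1 states that $u_b\ge u_a$ only if $b=a$.

**Condition 2** Let $\mathcal B_\eta$ be the set of all mixtures $g=\int u_a\,\pi(\mathrm da)$, and put $c(g)=\sup\{c\ge0\mid g+c\in\mathcal B_\eta\}$, which is a number in $[0,1]$. The *north-east boundary* consists of the functions $g+c(g)$ with $g\in\mathcal B_\eta$. Condition 2 therefore gives, for every $\pi$, a prediction $b$ and a constant $c\ge0$ such that

$$u_b=\int u_a\,\pi(\mathrm da)+c.\tag{2}$$

From here on, $\mathcal B_\eta$ and the supremum can be forgotten.

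## 4 Construction of the Parameterization and Proof

Fix an outcome $y_0$, and label each prediction $a$ by the function

$$\theta_a=u_a-u_a(y_0).$$

*Proof of Theorem 1.* If $\theta_a=\theta_b$, then $u_a-u_b$ is constant, so $u_a\ge u_b$ or $u_b\ge u_a$, and $a=b$ by Condition 1. Thus each label determines its prediction.

Given $\pi$, take $b$ as in (2). It satisfies (1) because $c\ge0$. Subtracting from (2) its value at $y_0$ gives

$$\theta_b=\int\theta_a\,\pi(\mathrm da).$$

So every mean of labels is again a label, and the prediction it names satisfies (1). Hence $\ell$ is both $\eta$-mixable and $\eta$-exp-concave on the convex set $\Theta=\{\theta_a\mid a\in\mathcal A\}$, and both sides of the equivalence hold. ∎

Each condition was used once. The proof never uses that $\mathcal B_\eta$ is convex or that $c(g)$ is maximal, and it never integrates $c(g)$. The parameterization is onto by definition, and it is also one-to-one.

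## 5 Squared Loss

Take $\ell(y,a)=(y-a)^2$ with $y,a\in[-1,+1]$, and $\eta=1/2$. Van Erven [2] applies Theorem 1 to the two outcomes $\pm1$, and reaches the other outcomes through a lemma of Haussler, Kivinen and Warmuth [3, Lemma 4.1]. One can do without both, by differentiating.

For the outcomes $\pm1$ and $y_0=-1$, the label of Section 4 reduces to a single number, which also appears in [2] and [4]:

$$\theta=u_a(1)-u_a(-1)=2e^{-(1+a^2)/2}\sinh a.$$

Put $D(a)=\cosh a-a\sinh a$. On $[-1,+1]$ we have $D(a)\ge\cosh a-|\sinh a|>0$. Since $\mathrm d\theta/\mathrm da=2e^{-(1+a^2)/2}D(a)$, the label increases strictly with $a$ and ranges over a compact interval. For any $y\in[-1,+1]$,

$$\frac{\mathrm du_a(y)}{\mathrm d\theta}=\frac{e^{(1-y^2)/2}}{2}\cdot\frac{(y-a)e^{ya}}{D(a)}.$$

Using $D'(a)=-a\cosh a$, we find

$$\frac{\mathrm d}{\mathrm da}\,\frac{(y-a)e^{ya}}{D(a)}=-\frac{e^{ya}}{D(a)^2}\Big[(1-y^2)D(a)+a^2(\cosh a-y\sinh a)\Big]\le0.$$

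So $u_a(y)$ is concave in $\theta$. By Jensen's inequality, the squared loss is $1/2$-exp-concave in $\theta$ for the whole range of outcomes.

## 6 Discussion

The proof is so short that one may suspect Condition 2 of being unnecessary. Van Erven [2] leaves open whether every $\eta$-mixable loss has an $\eta$-exp-concave parameterization. The following example, which I have not seen elsewhere, shows that the answer is no.

**Proposition 2.** *There is a bounded, $1$-mixable loss on three outcomes that satisfies Condition 1 but is not convex in any parameterization. In particular, it has no $\eta$-exp-concave parameterization for any $\eta>0$.*

*Proof.* Let $\mathcal Y=\{1,2,3\}$. A prediction is either a pair $(i,p)$, which backs outcome $i$ with confidence $p\in(1/2,3/4]$, or an abstention $*$. Define $\ell(y,a)=-\ln u_a(y)$ by

$$u_{(i,p)}(y)=\begin{cases}p&\text{if }y=i,\\1-p&\text{if }y\ne i,\end{cases}\qquad u_*(y)=\tfrac12 .$$

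Any two distinct predictions are each strictly better on some outcome, so Condition 1 holds.

Every $u_a$, and hence every mixture $g$, satisfies $g\le3/4$ and $g(i)+g(j)\le1$ for $i\ne j$. If $g(i)>1/2$ for some $i$, then $u_{(i,g(i))}\ge g$. Otherwise $u_*\ge g$. So the loss is $1$-mixable.

Now suppose that $\varphi$ maps a convex set $\Theta$ onto $\mathcal A$, and that the three functions $f_i(\theta)=\ell(i,\varphi(\theta))-\ln2$ are convex. By the definition of the loss:

- (a) where one $f_i$ is negative, the other two are positive;
- (b) where one $f_i$ vanishes, the prediction is $*$ and all three vanish.

For each $i$, choose $x_i\in\Theta$ with $f_i(x_i)<0$, and consider the segment from $x_2$ to $x_3$. By convexity, $f_2$ is negative near $x_2$ and $f_3$ is negative near $x_3$. By (a), $f_2$ is then positive near $x_3$. As $f_2$ is continuous on the open segment, it vanishes at some point $m_1=sx_2+(1-s)x_3$ with $0<s<1$, and (b) gives $f_1(m_1)=0$. In the same way, $f_2(m_2)=0$ at some point $m_2=tx_1+(1-t)x_3$ with $0<t<1$.

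The segments $x_1m_1$ and $x_2m_2$ meet at

$$z=\frac{t(1-s)\,x_1+(1-t)\,m_1}{1-st}=\frac{s(1-t)\,x_2+(1-s)\,m_2}{1-st}.$$

Convexity gives $f_1(z)<0$ from the first expression and $f_2(z)<0$ from the second, which contradicts (a).

The last claim follows because $-\frac1\eta\ln h$ is convex whenever $h$ is positive and concave. ∎

The example relies on the way its predictions branch at $*$. It does not decide whether the multiclass Brier score has a $1$-exp-concave parameterization, a question raised in [5].

### 6.1 Afterthought

Both [2] and [4] remark that one could push mixtures in a positive direction other than the constant one. The proof above confirms this. Let $v\colon\mathcal Y\to[0,\infty)$ be any fixed function with $v(y_0)=1$. Keep Condition 1, and assume (2) with $cv$ in place of $c$. Then use the labels $\theta_a=u_a-u_a(y_0)v$. Equal labels make $u_a-u_b$ a multiple of $v$, which does not change sign, so again $a=b$. Subtracting from (2) its value at $y_0$ times $v$ again gives $\theta_b=\int\theta_a\,\pi(\mathrm da)$, and the same conclusion follows.
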